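# Dimension-Free Posterior Sampling for Well-Specified, Partially Observed Mean-Field Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A McKean–Vlasov SDE describes one member of a large interacting population. When all $n$ members are recorded with noise, standard particle filters collapse, and treating the members as independent McKean–Vlasov copies can give a badly wrong posterior. We construct a Metropolis–Hastings sampler for the joint posterior of the parameter and all $n$ time-discretized trajectories. Its iteration count depends neither on $n$ nor on the time step. An iteration simulates the population once and redraws some individuals from single-individual smoothing distributions. We assume smooth Lipschitz coefficients, smooth observation densities and data generated by the model. For an unknown parameter we also assume a regular prior and a $\sqrt n$-consistent pilot estimate, which we construct under an identifiability condition. Drift and diffusion may both depend on the empirical law with arbitrary strength, and no ellipticity or mixing is required. Mean total variation error $\varepsilon$ is reached in a number of iterations polynomial in $1/\varepsilon$ and in a sensitivity constant of the forward model, provided $n$ exceeds another such polynomial. That constant is at most exponential in the horizon, and polynomial under strong confinement.

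**Keywords:** Curse of dimensionality, Interacting particle systems, Markov chain Monte Carlo, McKean–Vlasov equations, Spectral independence.

## 1 Introduction

Section 1.1 describes the problem and earlier work, Section 1.2 states what we prove, and Section 1.3 outlines the paper.

### 1.1 Background and Motivation

McKean–Vlasov SDEs are used for neurons, banks and epidemics because they approximate large finite populations (Sznitman, 1991). Jasra and Wu (2025) developed multilevel particle MCMC for noisy observations of one McKean–Vlasov trajectory. Ning and Wu (2026) extended it to law-dependent diffusion coefficients, and named high-dimensional interacting systems as a next step.

That step is needed when a sizeable part of the population is recorded. The empirical law then fluctuates at the scale $n^{-1/2}$ that the data resolve, so multiplying single-trajectory likelihoods misstates the uncertainty (Section 5). Yet the hidden state of the true model has dimension proportional to $n$, and a standard particle filter needs exponentially many particles (Bengtsson et al., 2008).

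Existing guarantees do not cover this model.

- Block particle filters (Rebeschini and van Handel, 2015; Ning and Ionides, 2023; see also Ning, 2026) exploit local, weak dependence and introduce a blocking bias.
- Guided and controlled filters (Park and Ionides, 2020; Ju et al., 2021) can work well, but we know of no population-independent guarantee for them here.
- Rimella et al. (2025) replace the likelihood of an individual-based model by an approximation and prove consistency of its maximizer.
- The scaling results of Beskos et al. (2014), Finke and Thiery (2023) and Ascolani and Zanella (2024) concern independent or conditionally independent coordinates.
- For dense Ising models, fast sampling is known when the interaction is spectrally small (Eldan et al., 2022), or at a cost exponential in the number of outlying eigenvalues (Koehler et al., 2022).

Two questions remain.

- Can the posterior of a whole mean-field population be sampled with a number of forward simulations that does not grow with the population?
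- Can this be done efficiently when the interaction is strong and also acts on the diffusion coefficient?

### 1.2 Our Contributions

We answer both questions affirmatively for smooth models, large populations and data drawn from the model. The method reduces population inference to the single-individual smoothing problem considered by Ning and Wu (2026).

Theorem 4.1 treats any exchangeable simulator whose sensitivity to individual inputs is bounded by a constant $K$. It gives mean total variation error $\varepsilon$, for the joint law of all latent variables, after $(K/\varepsilon)^{O(1)}$ iterations whenever $n\ge (K/\varepsilon)^{O(1)}$. The exponents are absolute.

Theorem 4.2 applies this to SDEs with smooth Lipschitz coefficients and full distribution dependence. It includes an unknown parameter, given a regular prior and a $\sqrt n$-consistent pilot. Suppose also that the model is identifiable and the observation density is bounded above and below. Then, at fixed horizon and accuracy, a posterior draw costs a constant multiple of one forward simulation (Corollary 4.3). To our knowledge, even a polynomial bound in $n$ was not known for this class of models.

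The proof shows that the posterior of the driving noises is approximately a product measure tilted by a pair interaction $H$. The operator $H$ can be large. However, the information identity for the observation density gives
$$I-H=(I-A)^*(I-A)\qquad\text{with}\qquad A^2=0 .$$
Hence $H\le 1-(1+\|A\|)^{-2}$, so the interaction never reaches the critical value $1$. A cavity expansion turns this into covariance bounds under typical conditioning, and these give rapid mixing.

Several ingredients are borrowed. The sampler combines non-centering (Papaspiliopoulos et al., 2007), data tempering (Chopin, 2002) and block independence proposals (Lee and Neal, 2018; Morsomme and Xu, 2022). The form $A+A^*-A^*A$ appears in the fluctuation theory of Sznitman (1984) and Shiga and Tanaka (1985), where it comes from Girsanov's formula. The passage from covariance bounds to mixing follows Anari et al. (2020) and Chen and Eldan (2022). Its version with exceptional sets and annealing follows Huang et al. (2024). Our contribution is to prove the covariance bounds for hidden mean-field posteriors with no smallness assumption.

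### 1.3 Organization of the Paper

Section 2 defines the model, Section 3 the algorithms, and Section 4 the results. Section 5 works out two examples and Section 6 concludes. Formal assumptions and all proofs are in the Supplementary Material.

## 2 Model Formulation

We first describe the population and its discretization, and then isolate the structure that the sampler uses.

### 2.1 Partially Observed Populations

For $i\in[n]=\{1,\dots,n\}$, let $X_0^i=x_0\in\mathbb R^d$ and
$$
dX^i_t=a_\theta\big(X^i_t,\bar\zeta_{1,\theta}(X^i_t,\mu^n_t)\big)dt+b_\theta\big(X^i_t,\bar\zeta_{2,\theta}(X^i_t,\mu^n_t)\big)dW^i_t. \tag{2.1}
$$
Here $\mu^n_t=n^{-1}\sum_k\delta_{X^k_t}$, $\bar\zeta_{j,\theta}(x,\mu)=\int\zeta_{j,\theta}(x,x')\mu(dx')$, and the $W^i$ are independent Brownian motions. The parameter $\theta\in\mathbb R^{d_\theta}$ has prior density $\nu$.

Given $\theta$ and the paths, the observations $Y^i_t$, $t=1,\dots,T$, are independent with densities $g_\theta(X^i_t,\cdot)$. We call $Y^i=(Y^i_1,\dots,Y^i_T)$ the *record* of individual $i$ and write $Y=(Y^1,\dots,Y^n)$.

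### 2.2 Time Discretization

The level-$l$ model replaces (2.1) by its Euler–Maruyama scheme with step $\Delta_l=2^{-l}$. Let $\pi^l$ be the posterior of $(\theta,W^1,\dots,W^n)$ in that model, and $\pi^\infty$ the posterior in (2.1). A draw from $\pi^l$ determines all $n$ discretized trajectories. Only grid increments need to be stored, since under $\pi^l$ the noises are Brownian bridges between grid points.

### 2.3 Hidden Mean-Field Models

A *hidden mean-field model* consists of the following.

- Independent inputs $\omega=(\omega_1,\dots,\omega_n)$ with common law $\lambda$ on a standard Borel space.
- Euclidean signals $\mathbf X^i=\Phi(\omega_i;(\omega_k)_{k\ne i})$, where $\Phi$ is symmetric in its last $n-1$ arguments.
- Surrogates $\bar{\mathbf X}^i=\bar\Phi(\omega_i)$.
- Records $Y^i$ that are independent given $\omega$, with positive densities $G(\mathbf X^i,\cdot)$ with respect to a $\sigma$-finite measure $dy$.

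Put $\ell=\log G$, and let $\pi$ be the law of $\omega$ given $Y$. The *single-individual smoother* is
$$q_y(dw)\propto G(\bar\Phi(w),y)\,\lambda(dw).$$

## 3 Methodology

Section 3.1 gives the sampler for a hidden mean-field model. Section 3.2 applies it to (2.1).

### 3.1 Tempered Block Refreshment

**Algorithm 1** ($J$ stages of $M$ iterations).

1. Draw $\omega\sim\lambda^{\otimes n}$ and independent uniform labels $\tau_i\in\{1,\dots,J\}$.
2. For $r=1,\dots,J$, set $q_i=q_{Y^i}$ if $\tau_i\le r$ and $q_i=\lambda$ otherwise, and set
$$V_r(\omega)=\sum_{i:\tau_i\le r}\{\ell(\mathbf X^i,Y^i)-\ell(\bar{\mathbf X}^i,Y^i)\}.$$
   - (a) Redraw $\omega_i\sim q_i$ for each $i$ with $\tau_i=r$.
   - (b) Repeat $M$ times. Choose $B\subset[n]$ uniformly among sets of size $\lceil n/J\rceil$. Form $\omega'$ by redrawing $\omega_i\sim q_i$ for $i\in B$. Accept $\omega'$ with probability $1\wedge e^{V_r(\omega')-V_r(\omega)}$.
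3. Return $\omega$.

Step 2(b) is reversible for $\pi_r\propto e^{V_r}\bigotimes_i q_i$. This is the exact posterior given the records with $\tau_i\le r$, so $\pi_J=\pi$.

**Computational Complexity:** For $J\le n$, the algorithm uses $J(M+1)$ population simulations and at most $(2M+1)n$ smoother draws.

### 3.2 Law Approximation and Unknown Parameters

The surrogate uses a frozen particle approximation of the law, as in Ning and Wu (2026). We treat the parameter as one more mean field, by writing it as an average of individual inputs.

**Algorithm 2** (pilot estimate $\hat\theta$, scale $R$).

1. Draw an anchor $\theta_\star\sim\mathcal N(\hat\theta,R^2I/n)$.
2. Simulate an auxiliary level-$l$ population of size $n$ at $\theta_\star$ and store its empirical laws. Let $\bar X^i$ be the Euler path driven by $W^i$, with parameter $\theta_\star$ and these stored laws.
3. Let $\omega_i=(\vartheta_i,W^i)$, with $\vartheta_i\sim\mathcal N(0,I)$ independent of $W^i$. Run Algorithm 1 with
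$$\theta=\theta_\star+\frac Rn\sum_i\vartheta_i,\qquad \mathbf X^i=(\theta,X^i_1,\dots,X^i_T),\qquad\bar{\mathbf X}^i=(\theta_\star,\bar X^i_1,\dots,\bar X^i_T),$$
and $G((\theta,x_{1:T}),y)=\prod_tg_\theta(x_t,y_t)$. Return $(\theta,W^1,\dots,W^n)$.

For a known parameter, take $\theta_\star=\theta$ and $R=0$. For an unknown parameter, Step 3 uses a local Gaussian prior in place of $\nu$. Theorem 4.2 accounts for this error.

**Implementation Details:** If $0<g_-\le g\le g_+$, rejection sampling from $\lambda$ draws exactly from $q_y$, using on average at most $(g_+/g_-)^T$ paths. Any other smoother can be substituted. If each of its draws has total variation error at most $\eta$, the final error increases by at most $(2M+1)n\eta$.

## 4 Theoretical Results

We write $\|\cdot\|_p$ for the $L^p$ norm and $\|\cdot\|_{\rm TV}\in[0,1]$ for total variation distance. Expectations over data are taken under the model.

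### 4.1 Main Results

Let $\delta_jZ$ be the change in $Z$ when $\omega_j$ is replaced by an independent copy. Suppose $\ell$ is $C^3$ in its first argument. The *sensitivity constant* $K_p$ is the smallest number $\ge2$ such that
$$
\|\mathbf X^1\|_p\le K_p,\quad\|\mathbf X^1-\bar{\mathbf X}^1\|_p\le\frac{K_p}{\sqrt n},\quad\|\delta_2\mathbf X^1\|_p\le\frac{K_p}n,\quad\|\delta_2\delta_3\mathbf X^1\|_p\le\frac{K_p}{n^2}, \tag{4.1}
$$
and, for all $x,y$ and $r=1,2,3$,
$$
\|\nabla_x^r\ell(x,y)\|\le K_p(1+|x|+|y|)^2,\qquad\Big(\int|y|^pG(x,y)dy\Big)^{1/p}\le K_p(1+|x|). \tag{4.2}
$$
These conditions concern only the forward model, and $K_p$ need not be small.

**Theorem 4.1 (Dimension-free mixing).** *There is an absolute constant $c$ with the following property. Consider a hidden mean-field model with $K_c\le K<\infty$, and let $n\ge(JK)^c$. Then the output of Algorithm 1 satisfies*
$$
\mathbb E\big\|\mathrm{Law}(\text{output}\mid Y)-\pi\big\|_{\rm TV}\le\frac{K^c}{\sqrt J}+8J\exp\Big(-\frac{M}{JK^c}\Big).
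$$

The SDE results use three assumptions, stated in full in Section S.1.

- (A1) asks for bounded first and second derivatives of the coefficients, apart from an optional confining drift $-\alpha x$ with $\alpha\ge0$. It also asks for a compactly supported prior of bounded variation.
- (A2) is the analogue of (4.2) for $g_\theta$. It allows additive Gaussian noise.
- (A3) is an identifiability condition, used only to build the pilot.

**Theorem 4.2 (Populations with full distribution dependence).** *Assume (A1)–(A2) and $\alpha\Delta_l\le1$. Let $\theta\sim\nu$ and let the data follow the level-$l$ model. Let $\hat\theta$ be a possibly randomized estimator with $\mathbb E|\hat\theta-\theta|\le\sigma/\sqrt n$. For $\varepsilon\in(0,1)$ put*
$$\mathsf S=Te^{(C_0-\alpha)_+T},\qquad \mathsf N=\{C(1+\sigma)\mathsf S/\varepsilon\}^{c'}.$$
*Here $c'$ is absolute, and $C_0,C$ do not depend on $n,l,T,\alpha,\sigma,\varepsilon$. There are $R,J,M\le\mathsf N$, independent of $n$ and $l$, such that for all $n\ge\mathsf N$ Algorithm 2 satisfies*
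$$\mathbb E\big\|\mathrm{Law}(\text{output}\mid Y)-\pi^l\big\|_{\rm TV}\le\varepsilon .$$
*The same holds for any known $\theta$ in the support of $\nu$, with $\sigma=R=0$.*

In particular, when $\alpha\ge C_0$ the iteration count is polynomial in $T$, $\sigma$ and $1/\varepsilon$.

**Corollary 4.3 (Total cost).** *Assume (A1)–(A3), $\alpha\Delta_l\le1$ and $0<g_-\le g\le g_+$. Fix $T$ and $\varepsilon$, and let $n\ge n_0$, where $n_0$ does not depend on $l$.*

*(a) For data from the level-$l$ model, $\pi^l$ can be sampled with mean total variation error $\varepsilon$ at expected cost $O(n^2\Delta_l^{-1})$, pilot included. The cost is $O(n\Delta_l^{-1})$ if the kernels are finite sums of products $\phi_\theta(x)\psi_\theta(x')$.*

*(b) For data from (2.1), $\pi^\infty$ can be sampled with the same error at expected cost $O(n^3)$, or $O(n^2)$ for such kernels.*

Cost counts arithmetic operations, function evaluations and elementary random draws. The bounds in (a) are the order of one direct forward simulation. The bound $O(n\Delta_l^{-1})$ is the size of the output, so it cannot be improved.

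## 5 Two Gaussian Examples

**The product posterior can be badly wrong.** Let
$$dX^i_t=\Big(\theta+\frac\kappa n\sum_kX^k_t\Big)dt+dW^i_t,\qquad X_0^i=0,$$
and observe each $X^i_1$ with standard Gaussian noise. The sample mean of the data is sufficient and has expectation $\theta(e^\kappa-1)/\kappa$. This holds both in the population model and for independent McKean–Vlasov copies.

Its variance is $\{1+(e^{2\kappa}-1)/(2\kappa)\}/n$ in the first model and $2/n$ in the second. With a flat prior and $\kappa=2$, the nominal 95% McKean–Vlasov credible interval has coverage about 53% for every $n$. The coverage tends to zero as $\kappa\to\infty$.

**Strong interaction does not make the posterior critical.** Let $\mathbf X^i=\omega_i+\kappa n^{-1}\sum_k\omega_k$ and $\bar{\mathbf X}^i=\omega_i$, with standard Gaussian inputs and noise. The total posterior influence on one coordinate tends to $|2\kappa+\kappa^2|/2$, so Dobrushin's condition fails for large $|\kappa|$. But the posterior precision of the average input, relative to the product of the smoothers, is $\{1+(1+\kappa)^2\}/2\ge1/2$ for all $\kappa$. Identity (S.6) is the general form of this positivity.

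## 6 Conclusion

For smooth, well-specified mean-field models, a large population can be conditioned on its records with a number of forward simulations that does not grow with its size. The dependence on forward sensitivity is polynomial, and law-dependent diffusion adds no difficulty.

The results have limits. They hold on average over data from the model and say nothing about misspecified data. We have not computed the absolute exponents, and our proof would give large values. Rejection sampling for a single individual is exponential in $T$, so long records need a better single-individual smoother. Superlinear drifts, such as the neuron model of Ning and Wu (2026), fall outside (A1) and would need a separate check of (4.1).

## Supplementary Material

### S.1 Regularity Assumptions and Notation

**(A1)** For some $\alpha\ge0$, the functions $a_\theta(x,z)+\alpha x$, $b_\theta(x,z)$ and $\zeta_{j,\theta}(x,x')$ are defined for all $\theta\in\mathbb R^{d_\theta}$ and are jointly $C^2$ in all arguments. Their values at the origin and their first and second derivatives are bounded by $L$. The prior has compact support $\Theta$, and $\int|\nu(\theta+v)-\nu(\theta)|d\theta\le L|v|$.

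**(A2)** The function $\log g_\theta(x,y)$ is $C^3$ in $(\theta,x)$. Its derivatives of orders one to three are bounded by $L(1+|\theta|+|x|+|y|)^2$. For every $p$,
$$\Big(\int|y|^pg_\theta(x,y)dy\Big)^{1/p}\le L_p(1+|\theta|+|x|).$$

**(A3)** There is a known vector-valued function $\varphi$ of one record, with $|\varphi|\le L$, whose mean $F_l(\theta)$ in the level-$l$ McKean–Vlasov model satisfies
$$L^{-1}|\theta-\theta'|\le|F_l(\theta)-F_l(\theta')|\le L|\theta-\theta'|$$
on $\Theta$, at every level used.

We use one moment inequality (Rio, 2009). For $p\ge2$,
$$
\|Z+Z'\|_p^2\le\|Z\|_p^2+(p-1)\|Z'\|_p^2\qquad\text{if }\mathbb E[Z'\mid Z]=0. \tag{S.1}
$$
It extends to Hilbert-valued variables by pairing them with an independent Gaussian vector. By induction, martingale differences satisfy $\|\sum Z_k\|_p^2\le p\sum\|Z_k\|_p^2$.

By (4.2), $\int\|\nabla^rG(x,y)\|dy$ is locally bounded in $x$ for $r\le3$. We may therefore differentiate $\int G\,dy=1$ twice, which gives
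$$
\int\nabla\ell\;G\,dy=0,\qquad\int(\nabla^2\ell+\nabla\ell\,\nabla\ell^{\top})\,G\,dy=0. \tag{S.2}
$$

Write $z_i=(\omega_i,Y^i)$ and let $P$ be the law of $(z_1,\dots,z_n)$. Put
$$\bar P(dw,dy)=\lambda(dw)G(\bar\Phi(w),y)dy.$$
Let $\widetilde P^B$ be the law under which $(z_i)_{i\notin B}$ has its $P$-distribution and, independently, $(z_i)_{i\in B}$ are i.i.d. from $\bar P$.

Define $\mathsf d_\kappa(Q,Q')=\int(dQ-\kappa\,dQ')_+$. This quantity does not increase under Markov kernels, and
$$
\mathsf d_{\kappa\kappa'}(Q,Q'')\le\mathsf d_\kappa(Q,Q')+\kappa\,\mathsf d_{\kappa'}(Q',Q''). \tag{S.3}
$$
In Sections S.2 and S.4, $C$ is absolute and $C_p$ depends only on $p$.

### S.2 Proof of Theorem 4.1

We use Lemmas S.2 and S.7 of Section S.4. Take $c\ge\max(32,c_0)$, with $c_0$ from Lemma S.7.

**Step 1: A weak Poincaré inequality.** At stage $r$, replace each record with $\tau_i>r$ by a symbol $\dagger$, and set $|\dagger|=0$. The labels are i.i.d., so this is again a hidden mean-field model. It has $q_\dagger=\lambda$, posterior $\pi_r$, and sensitivity constants no larger than before.

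Let $\mathcal R$ be the kernel of Step 2(b), and put $\mathcal E(f)=\langle f,(I-\mathcal R)f\rangle_{\pi_r}$. Let $f$ take values in $[0,1]$.

Fix $B$ and $\omega_{B^c}$. Let $\pi'$ be the conditional law of $\omega_B$, let $q=\bigotimes_{i\in B}q_i$, and put $\pi''=\pi'\wedge16q$. The Metropolis flow satisfies
$$(\pi'\otimes q)\wedge(q\otimes\pi')\ge\tfrac1{16}\,\pi''\otimes\pi''.$$
The measure $\pi''\le\pi'$ has mass $1-\mathsf d_{16}(\pi',q)$. So the conditional Dirichlet form is at least $\{\operatorname{Var}_{\pi'}f-\mathsf d_{16}(\pi',q)\}/16$.

Average over $B$ and $\omega_{B^c}$. Bound the first term by Lemma S.7, and the second by Lemma S.2(b) with $p=8$ and $Z=(\omega_{B^c},Y)$. For all such $f$,
$$
\operatorname{Var}_{\pi_r}f\le\mathsf t\,\{\mathcal E(f)+\beta\},\qquad\mathsf t=CJK^{12},\qquad\mathbb E\beta\le CK^{56}J^{-4}, \tag{S.4}
$$
where $\beta$ depends on the data but not on $f$.

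An independence Metropolis kernel is positive semidefinite, because $(s,t)\mapsto s\wedge t$ is a positive definite kernel on $[0,\infty)$. The same is then true of $\mathcal R$, so $\operatorname{Var}(\mathcal Rf)\le\operatorname{Var}f-\mathcal E(f)$. Iterating (S.4) gives
$$\operatorname{Var}_{\pi_r}(\mathcal R^Mf)\le e^{-M/\mathsf t}+\mathsf t\beta .$$

**Step 2: Warm starts.** Condition on the labels and let $B=\{i:\tau_i=r\}$. Let $\varrho_r$ be the law obtained by applying Step 2(a) to $\pi_{r-1}$. It is exactly the $\widetilde P^B$-conditional law of $\omega$ given the records with $\tau_i\le r$. Since $\mathbb E(|B|/n)^4\le CJ^{-4}$, Lemma S.2(b) gives
$$\mathbb E\,\mathsf d_{16}(\varrho_r,\pi_r)\le CK^{56}J^{-4}.$$

Write $\varrho_r=16f\pi_r+\varrho'$, where $16f=16\wedge(d\varrho_r/d\pi_r)$. The remainder $\varrho'$ has mass $\mathsf d_{16}(\varrho_r,\pi_r)$. Reversibility and Cauchy–Schwarz give
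$$\|\varrho_r\mathcal R^M-\pi_r\|_{\rm TV}\le\mathsf d_{16}(\varrho_r,\pi_r)+8\,(e^{-M/\mathsf t}+\mathsf t\beta)^{1/2}.$$

**Step 3: Summation over stages.** The algorithm starts exactly from $\pi_0$, and Markov kernels contract total variation. So the stage errors add. Their mean sum is at most
$$CK^{56}J^{-3}+CK^{34}J^{-1/2}+8Je^{-M/(CJK^{12})}.$$
Since $K\ge2$, enlarging $c$ completes the proof. ∎

### S.3 Proofs of Theorem 4.2 and Corollary 4.3

**Proof of Theorem 4.2.**

**Step 1: A Gronwall estimate.** Let $2\le p\le2c$. Suppose that
$$E_{k+1}=(1-\alpha\Delta_l)E_k+\mathsf a_k\Delta_l+\mathsf b_k\Delta W_k,\qquad\|\mathsf a_k\|_p+\|\mathsf b_k\|_p\le C(\|E_k\|_p+\mathsf f),$$
where the Brownian increment $\Delta W_k$ is independent of $(E_k,\mathsf a_k,\mathsf b_k)$. By (S.1),
$$\|E_{k+1}\|_p^2\le\{1+(C_0-\alpha)\Delta_l\}\|E_k\|_p^2+C\Delta_l\mathsf f^2 .$$
Hence $\|E_k\|_p\le C\sqrt{\mathsf S}\,(\|E_0\|_p+\mathsf f)$ up to time $T$.

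**Step 2: The sensitivity constant.** Fix $\theta_\star\in\Theta$. Let $\mathsf K$ denote any quantity bounded by an absolute power of $C(1+R)\mathsf S$. We apply Step 1 repeatedly, using exchangeability to bound averages over individuals.

*Moments.* Taking $E=X^1$ and $\mathsf f=1+\|\theta\|_p$ gives $\|X^1_t\|_p\le\mathsf K$.

*First differences.* Take $E=\delta_2X^1$. We have $\|\delta_2\theta\|_p\le CR/n$. Individual 2 contributes at most $\mathsf K/n$ to the interaction averages, and every other $\delta_2X^k$ has the law of $E$. So $\mathsf f=\mathsf K/n$, and $\|\delta_2X^1_t\|_p\le\mathsf K/n$.

*Second differences.* If $F$ has bounded first and second derivatives, then
$$|\delta_2\delta_3F(Z)|\le C(|\delta_2\delta_3Z|+|\delta_2Z|\,|\delta_3Z|).$$
Take $E=\delta_2\delta_3X^1$ and $p=c$, and note that $\delta_2\delta_3\theta=0$. For $k\notin\{2,3\}$, the $L^{2c}$ bound on first differences gives
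$$\|\delta_2\delta_3\zeta_{j,\theta}(X^1,X^k)\|_c\le C\|E\|_c+\mathsf K/n^2 .$$
For $k=2$ this norm is at most $2\|\delta_3\zeta_{j,\theta}(X^1,X^2)\|_c\le\mathsf K/n$, and the term has weight $1/n$. The case $k=3$ is symmetric. Applying the same inequality to $a+\alpha x$ and to $b$ gives $\mathsf f=\mathsf K/n^2$.

*The surrogate.* Let $\xi^i$ be the level-$l$ McKean–Vlasov path at $\theta_\star$ driven by $W^i$, with law $\mu$. By (S.1), conditionally on $\xi^1$,
$$\Big\|n^{-1}\sum_k\zeta_{j,\theta_\star}(\xi^1_t,\xi^k_t)-\bar\zeta_{j,\theta_\star}(\xi^1_t,\mu_t)\Big\|_p\le\mathsf K/\sqrt n .$$
Also $\|\theta-\theta_\star\|_p\le CR/\sqrt n$. Step 1 therefore gives $\|X^1_t-\xi^1_t\|_p\le\mathsf K/\sqrt n$. The auxiliary population is equally close to its own independent McKean–Vlasov copies. One more application then gives $\|\bar X^1_t-\xi^1_t\|_p\le\mathsf K/\sqrt n$.

Condition (4.2) holds with constant $CT$ by (A2). Now condition on the auxiliary population, which affects only the surrogate. By Markov's inequality, $K_c\le K:=4\mathsf K/\varepsilon$ with probability at least $1-\varepsilon/4$. Choose
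$$J=\lceil(8K^c/\varepsilon)^2\rceil,\qquad M=\lceil JK^c\log(64J/\varepsilon)\rceil .$$
For $n\ge(JK)^c$, Theorem 4.1 gives mean error at most $\varepsilon/2$ in the model with prior $\mathcal N(\theta_\star,R^2I/n)$. Taking $R=0$ proves the claim for a known parameter.

**Step 3: Removing the local prior.** We use the following consequence of the triangle inequality.

> (∗) Suppose an algorithm samples latent variables given data with mean error $\varepsilon'$ under a joint law $Q$. Then its mean error under another joint law $Q'$, relative to the $Q'$-posterior, is at most $\varepsilon'+2\|Q-Q'\|_{\rm TV}$.

Indeed, the mean error is the total variation distance between the laws of (data, output) and (data, latent variables).

Regard $(\theta_\star,Y)$ as the data. Consider three joint laws, each generating $(W,Y)$ from $\theta$ by the model.

- Under $Q_1$, $\theta\sim\nu$ and $\theta_\star\sim\mathcal N(\hat\theta,R^2I/n)$. This is the actual law.
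- Under $Q_2$, $\theta\sim\nu$ and $\theta_\star\sim\mathcal N(\theta,R^2I/n)$.
- Under $Q_3$, $\theta_\star\sim\nu$ and $\theta\sim\mathcal N(\theta_\star,R^2I/n)$. Step 2 applies to this law.

Comparing shifted Gaussians gives $\|Q_1-Q_2\|_{\rm TV}\le\sigma/R$. The condition on $\nu$ gives $\|Q_2-Q_3\|_{\rm TV}\le LR\sqrt{d_\theta/n}$. With $R=8(1+\sigma)/\varepsilon$ and $n\ge\mathsf N$, both are at most $\varepsilon/8$. By (∗), the mean error under $Q_1$ is at most $\varepsilon$. Integrating out $\theta_\star$ finishes the proof. ∎

**Proof of Corollary 4.3.** Constants may now depend on $T$.

**Step 1: The pilot.** The average of $\varphi$ over a population of size $N$ at parameter $\theta\in\Theta$ is within $CN^{-1/2}$ of $F_l(\theta)$ in $L^4$. This follows from (S.1), the coupling with $\xi^i$ above, and the bound $|\nabla_x\int\varphi\,G(x,y)dy|\le C(1+|x|)^2$.

Put $j_n=\lfloor\frac12\log_2n\rfloor$, $N_j=\lceil n2^{j-j_n}\rceil$ and $C_1=\max\{L(L+4),\operatorname{diam}\Theta\}$. Let $\Theta_j$ be a maximal $2^{-j}$-separated subset of $\Theta$. Start from any $\hat\theta_0\in\Theta$.

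At step $j\le j_n$, the candidates are the points of $\Theta_j$ within $(2C_1+1)2^{-j}$ of $\hat\theta_{j-1}$. Their number is bounded. Simulate a fresh population of size $N_j$ at each candidate. Let $\hat\theta_j$ be the candidate whose average of $\varphi$ is nearest to the observed average.

Call step $j$ successful if all these averages, including the observed one, are within $2^{-j}$ of their $F_l$-values. Failure has probability at most $C(4^j/N_j)^2\le C4^{j-j_n}$.

Suppose $|\hat\theta_{j-1}-\theta|\le C_12^{-(j-1)}$. Then some candidate lies within $2^{-j}$ of $\theta$, and success gives $|\hat\theta_j-\theta|\le C_12^{-j}$ by (A3). The step lengths are summable, so a first failure at step $j$ leaves a final error of at most $C2^{-j}$. Hence
$$\mathbb E|\hat\theta_{j_n}-\theta|\le C2^{-j_n}+C\sum_{j\le j_n}2^{-j}4^{j-j_n}\le Cn^{-1/2}.$$
Since $\sum_jN_j\le Cn$, the pilot costs a bounded number of forward simulations.

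**Step 2: Cost.** A surrogate path costs $O(n\Delta_l^{-1})$ in general and $O(\Delta_l^{-1})$ for finite sums of products. A population simulation costs $n$ times as much. Theorem 4.2 and rejection sampling give (a).

**Step 3: Continuous time.** The Euler error of one individual is at most $C\Delta_l^{1/2}$ in $L^8$, uniformly in $n$. This is the usual Burkholder–Gronwall estimate, with exchangeability controlling the interaction averages.

For any two equivalent laws, $\|Q-Q'\|_{\rm TV}\le\mathbb E_Q|\log (dQ/dQ')|$. So by (S.5) below, the discretized and continuous joint laws of $(\theta,W,Y)$ are within $C\sqrt{n\Delta_l}$. Take $\Delta_l$ to be a small multiple of $\varepsilon^2/n$, and combine (a) with (∗). ∎

### S.4 Technical Proofs

Define
$$D_0(w)=\sqrt n\,\{\mathbb E[\mathbf X^1\mid\omega_1=w]-\bar\Phi(w)\},$$
$$D(w,w')=n\,\{\mathbb E[\mathbf X^1\mid\omega_1=w,\omega_2=w']-\mathbb E[\mathbf X^1\mid\omega_1=w]\}.$$
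Both have $L^p$ norm at most $K_p$, and $\int D(w,w')\lambda(dw')=0$. Write $D_i=D_0(\omega_i)$ and $D_{ik}=D(\omega_i,\omega_k)$.

For $B\subset[n]$, put $\mathbf X^{i,B}=\bar{\mathbf X}^i$ if $i\in B$, and $\mathbf X^{i,B}=\mathbb E[\mathbf X^i\mid\omega_{B^c}]$ otherwise. Let $P^B$ be the joint law when the records are generated from these signals. Under $P^B$, the $z_i$ with $i\in B$ are i.i.d. from $\bar P$ and independent of the rest. Put $\Lambda_B=\log(dP/dP^B)$.

**Lemma S.1 (Linearization).** *For $p\ge2$, $i\notin B$ and $j\ne i$:*

*(a)* $\|\mathbf X^i-\mathbf X^{i,B}\|_p\le\sqrt{p|B|}\,K_p/n$;

*(b)* $\|\mathbf X^i-\mathbf X^{i,\{j\}}-D_{ij}/n\|_p\le\sqrt p\,K_pn^{-3/2}$;

*(c)* $\|\mathbf X^i-\bar{\mathbf X}^i-n^{-1/2}D_i-n^{-1}\sum_{k\ne i}D_{ik}\|_p\le pK_p/n$.

*Proof.* Let $E_k$ integrate out $\omega_k$. Revealing the inputs in $B$ one at a time and using (S.1) gives
$$\|Z-\mathbb E[Z\mid\omega_{B^c}]\|_p^2\le p\sum_{k\in B}\|(1-E_k)Z\|_p^2 .$$
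By Jensen's inequality, replacing $1-E_k$ by $\delta_k$ can only increase a norm.

Taking $Z=\mathbf X^i$ gives (a). Taking $Z=(1-E_j)\mathbf X^i$ and $B=[n]\setminus\{i,j\}$ gives (b). For (c), let $Z$ be the remainder in (c) and $B=[n]\setminus\{i\}$. Then $\mathbb E[Z\mid\omega_i]=0$, and $(1-E_j)Z$ is the remainder in (b). ∎

**Lemma S.2 (Small blocks decouple).** *Let $p\ge2$ and $\beta_p=C_p\big(K_{4p}^7\sqrt{|B|/n}\,\big)^p$.*

*(a) The $p$-th moment of $|\Lambda_B|$ is at most $\beta_p$ under both $P$ and $P^B$. Also $\mathsf d_2(P,P^B)\le\beta_p$ and $\mathsf d_2(P^B,P)\le\beta_p$.*

*(b) Let $Z$ be a function of $(\omega,Y)$. Let $P_Z$ and $\widetilde P_Z$ be the conditional laws of $\omega$ given $Z$ under $P$ and $\widetilde P^B$. Then $\mathbb E_P\,\mathsf d_{16}(P_Z,\widetilde P_Z)$ and $\mathbb E_P\,\mathsf d_{16}(\widetilde P_Z,P_Z)$ are at most $15\beta_p$.*

*Proof.* Put $K=K_{4p}$. Consider two signal arrays $x^i(\omega)$ and $\tilde x^i(\omega)$ with $L^{4p}$ norms at most $2K$, and put $\varsigma^2=\sum_i\|x^i-\tilde x^i\|_{4p}^2$. Generate the records from $x^i$.

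By (4.2), on the segment between $x^i$ and $\tilde x^i$ the derivatives of $\ell(\cdot,Y^i)$ are bounded by a variable of $L^{2p}$ norm at most $CK^5$. Expand around $x^i$. Given $\omega$, the first-order terms are independent, and they are centered by (S.2). So (S.1) and Hölder's inequality give
$$
\Big\|\sum_i\{\ell(x^i,Y^i)-\ell(\tilde x^i,Y^i)\}\Big\|_p\le C_pK^5(\varsigma+\varsigma^2). \tag{S.5}
$$
For the arrays $\mathbf X^i$ and $\mathbf X^{i,B}$, in either order, (4.1) and Lemma S.1(a) give $\varsigma^2\le(1+4p)K^2|B|/n$. This proves the moment bounds. The rest of (a) follows from $\mathsf d_2(P,P^B)\le P(\Lambda_B>\log2)$ and its mirror image, after enlarging $C_p$.

The laws $P^B$ and $\widetilde P^B$ differ only in their marginals on $B^c$. So they are within $\beta_p$ in $\mathsf d_2$, in both orders. By (S.3), $P$ and $\widetilde P^B$ are within $3\beta_p$ in $\mathsf d_4$.

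Let $Q$ have the $Z$-marginal of $P$ and the conditional laws of $\widetilde P^B$. Then $Q$ and $\widetilde P^B$ are also within $3\beta_p$ in $\mathsf d_4$. By (S.3), $P$ and $Q$ are within $15\beta_p$ in $\mathsf d_{16}$, in both orders. This gives (b). ∎

**Conventions for Lemmas S.3–S.6.** We consider an arbitrary sequence of hidden mean-field models with $n\to\infty$ and $K_p=n^{o(1)}$ for every fixed $p$. All bounds are uniform in the indices and subsets involved. Lemma S.7 converts the outcome into a statement for finite $n$.

- A quantity is *negligible* if it is $O(n^{-a})$ for every $a$.
- We write $Z\prec n^{-a}$, or $Z=O_\prec(n^{-a})$, if $P(|Z|>n^{\eta-a})$ is negligible for every $\eta>0$. This holds whenever $\|Z\|_p\le n^{-a+o(1)}$ for all $p$.
- A function of boundedly many $z_i$ is *moderate* if all its $L^p$ norms are at most $n^{o(1)}$ when the $z_i$ are i.i.d. from $\bar P$.

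**Lemma S.3 (Transfer).** *Let $\phi$ be moderate. It may depend on up to two fixed $z_j$, whose indices are excluded from the sums below. It may take values in a Hilbert space determined by these $z_j$. Then, under $P$:*

*(a) $\phi\prec1$;*

*(b) $\sum_{i\in I}\phi(z_i)\prec n^{1/2}$ if $\phi$ is $\bar P$-centered;*

*(c) $\sum_{i\ne k}\phi(z_i,z_k)\prec n$ if $\phi$ is $\bar P$-centered in each of the two arguments.*

*Proof.* Fix $\eta\in(0,1)$. If $|B|\le Cn^{1-\eta}$, Lemma S.2(a) with arbitrary $p$ shows that $\mathsf d_2(P,P^B)$ is negligible. Events of negligible $P^B$-probability then have negligible $P$-probability. This gives (a).

Split the indices into $O(n^\eta)$ groups of size at most $n^{1-\eta}$. A partial sum over one group, or one pair of groups, involves only the $z_i$ in such a set $B$. Under $P^B$ these are i.i.d. Applying (S.1) once for (b) and twice for (c), the partial sum has $L^p$ norm at most $n^{1/2+o(1)}$ or $n^{1+o(1)}$ respectively. Transfer the resulting tail bounds to $P$ and add the $O(n^{2\eta})$ partial sums. Since $\eta$ is arbitrary, the claims follow. ∎

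**The interaction operator.** For $z=(w,y)$ and $z'=(w',y')$ put
$$s(z)=\nabla\ell(\bar\Phi(w),y),\qquad A(z,z')=s(z)\cdot D(w,w').$$
We identify kernels with operators on $L^2(\bar P)$. Set $H=A+A^*-A^*A$ and $\gamma=(1+\|A\|)^{-2}$.

The kernel $A(z,z')$ does not depend on $y'$, while $s(z')$ has mean zero given $w'$. Hence $A^2=0$ and $(I-A)^{-1}=I+A$. It follows that
$$
I-H=(I-A)^*(I-A)\ge\gamma I. \tag{S.6}
$$
Moreover $\|A\|\le\|s\|_4\|D\|_4\le CK_8^6$, so $\gamma^{-1}\le CK_8^{12}$.

Let $\widetilde H=H\mathbf 1\{|H|\le n^{0.01}\}$. Let $\Pi$ be the orthogonal projection that subtracts the conditional mean given $y$, and put $h=\Pi\widetilde H\Pi$. The kernel $h$ is symmetric, is centered under $q_y$ in each argument, and satisfies $|h|\le4n^{0.01}$. Since $H$ is moderate, $H-\widetilde H$ has negligible Hilbert–Schmidt norm. By (S.6), $h\le1-\gamma+1/n$ as an operator, for large $n$.

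From now on $q_j=q_{Y^j}$, and $\varpi_j$ is the conditional law of $\omega_j$ given $Y$ and the other inputs.

**Lemma S.4 (Cavity expansion).** *We can write*
$$\varpi_j=(1+\xi_j)q_j+e_j', \tag{S.7}$$
$$\varpi_j(dw)=\Big\{1+c_j(w)+\frac1n\sum_{k\ne j}h\big((w,Y^j),z_k\big)+r_j(w)\Big\}q_j(dw)+e_j(dw). \tag{S.8}$$
*Here $|\xi_j|\le n^{-2/5}$ and $|r_j|\le n^{-9/10}$, and the function $c_j$ is determined by $Y$. The signed measures $e_j,e_j'$ have variation norms $|e_j|,|e_j'|$ with negligible means.*

*Proof.*

**Step 1: Expanding $\Lambda_{\{j\}}$.** Write $\ell_i=\ell(\cdot,Y^i)$, $s_i=s(z_i)$ and $t_i=\nabla^2\ell_i(\bar{\mathbf X}^i)$. All derivatives in the Taylor remainders below are $\prec1$, by (4.2). By Lemma S.1(c), individual $j$ contributes
$$\ell_j(\mathbf X^j)-\ell_j(\bar{\mathbf X}^j)=n^{-1/2}s_j\cdot D_j+\frac1n\sum_{k\ne j}A(z_j,z_k)+O_\prec(n^{-1}).$$
For $i\ne j$ we have $\mathbf X^i-\mathbf X^{i,\{j\}}\prec n^{-1}$. So the other individuals contribute
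$$\sum_{i\ne j}\nabla\ell_i(\mathbf X^i)\cdot(\mathbf X^i-\mathbf X^{i,\{j\}})+O_\prec(n^{-1})=\frac1n\sum_{i\ne j}\nabla\ell_i(\mathbf X^i)\cdot D_{ij}+O_\prec(n^{-1}).$$
The equality uses Lemma S.1(b) and (S.1): given $\omega$, the scores $\nabla\ell_i(\mathbf X^i)$ are independent and centered.

Next, by Lemma S.1(c),
$$\nabla\ell_i(\mathbf X^i)=s_i+t_i\Big(n^{-1/2}D_i+\frac1n\sum_{k\ne i,j}D_{ik}\Big)+O_\prec(n^{-1}).$$
The contribution of the other individuals is therefore
$$\frac1n\sum_iA(z_i,z_j)+n^{-3/2}\sum_it_i[D_i,D_{ij}]+n^{-2}\sum_{i\ne k}t_i[D_{ik},D_{ij}]+O_\prec(n^{-1}),$$
with $i,k\ne j$.

By Lemma S.3(b), each term of the second sum may be replaced by its $\bar P$-mean over $z_i$. By (S.2), the $\bar P$-mean of $t_i[D_{ik},D_{ij}]$ over $z_i$ is $-(A^*A)(z_k,z_j)$. After this mean is subtracted, the term is centered in $z_i$. It is also centered in $z_k$, because $D$ is centered in its second argument. So Lemma S.3(c) applies to the third sum. Altogether, for a moderate function $\mathsf c$,
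$$\Lambda_{\{j\}}=n^{-1/2}\mathsf c(z_j)+\frac1n\sum_{k\ne j}H(z_j,z_k)+O_\prec(n^{-1}).$$

**Step 2: From logarithms to measures.** Let $\Xi$ be the main term above, with $\mathsf c$ and $H$ set to zero where their absolute values exceed $n^{0.01}$. Then $|\Xi|\le2n^{0.01}$ everywhere, and $\Lambda_{\{j\}}-\Xi\prec n^{-1}$ by Lemma S.3(a). Also $\Lambda_{\{j\}}\prec n^{-1/2}$ by Lemma S.2(a).

View both quantities as functions of $w=\omega_j$. Under $P^{\{j\}}$ the conditional law of $\omega_j$ is $q_j$, so $\varpi_j\propto e^{\Lambda_{\{j\}}}q_j$. Let
$$\mathcal G=\{w:|\Lambda_{\{j\}}|\le n^{-0.49},\ |\Lambda_{\{j\}}-\Xi|\le n^{-0.98}\}.$$
The mean of $\varpi_j(\mathcal G^c)$ is $P(\omega_j\notin\mathcal G)$, which is negligible. By Lemma S.2(a), $P^{\{j\}}(\omega_j\notin\mathcal G)=\mathbb E_{P^{\{j\}}}q_j(\mathcal G^c)$ is negligible too. By the same lemma, so is $\mathbb E_Pq_j(\mathcal G^c)$.

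Suppose $q_j(\mathcal G^c)\le n^{-2}$. Expanding the exponential and its normalizing constant shows that, on $\mathcal G$, the law $\varpi_j(\cdot\mid\mathcal G)$ has $q_j$-density
$$1+\Xi-q_j(\Xi)+O(n^{-0.98})=1+O(n^{-0.49}).$$
This defines $r_j$ and $\xi_j$ on $\mathcal G$. Set them to zero off $\mathcal G$, and also when $q_j(\mathcal G^c)>n^{-2}$. The leftover measures $e_j,e_j'$ have negligible mean variation.

Finally, $\Xi-q_j(\Xi)$ differs from $n^{-1}\sum_{k\ne j}h((w,Y^j),z_k)$ by a function of $w$ and $Y$ alone. This function is $c_j$. ∎

Fix $U\subset[n]$ and put $u=|U|/n$. For a bounded kernel $\mathsf k$, define an operator $[\mathsf k]$ on $\bigoplus_{j\in U}L^2(q_j)$ by
$$([\mathsf k]\phi)_j(w)=\frac1n\sum_{i\in U\setminus\{j\}}\int\mathsf k\big((w,Y^j),(v,Y^i)\big)\phi_i(v)\,q_i(dv).$$

**Lemma S.5 (Spectrum of the sampled interaction).** *Outside an event of negligible probability, $[h]\le u(1-\gamma)+n^{-1/8}$.*

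*Proof.* Let $\mathsf k,\mathsf k'$ be kernels bounded by one, and let $\mathsf k\mathsf k'$ be their composition on $L^2(\bar P)$.

For $j\ne j'$, the $(j,j')$ block of $[\mathsf k][\mathsf k']$ is $n^{-2}$ times a sum over $i\in U\setminus\{j,j'\}$ of bounded elements of $L^2(q_j\otimes q_{j'})$. Each has $\bar P$-mean $(\mathsf k\mathsf k')((\cdot,Y^j),(\cdot,Y^{j'}))$. By Lemma S.3(b), this block of $[\mathsf k][\mathsf k']-u[\mathsf k\mathsf k']$ has Hilbert–Schmidt norm $\prec n^{-3/2}$. Each diagonal block has Hilbert–Schmidt norm at most $1/n$. Summing squares gives
$$\|[\mathsf k][\mathsf k']-u[\mathsf k\mathsf k']\|\prec n^{-1/2}.$$
After rescaling, this yields, in operator norm,
$$[h]^2=u[h^2]+O_\prec(n^{-0.47}),\qquad[h]^3=u^2[h^3]+O_\prec(n^{-0.47}).$$

Put $\bar\lambda=1-\gamma+1/n$. The kernel
$$(\bar\lambda h^2-h^3)(z,z')=\big\langle h(z,\cdot),(\bar\lambda-h)\,h(z',\cdot)\big\rangle_{L^2(\bar P)}$$
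is a Gram kernel, because $h\le\bar\lambda$. So $[\bar\lambda h^2-h^3]$ becomes positive semidefinite once its diagonal blocks are restored, and these have norm $O(n^{-0.97})$. Therefore, outside a negligible event,
$$u\bar\lambda[h]^2-[h]^3\ge-n^{-2/5}.$$
The operator $[h]$ is compact and self-adjoint. Any eigenvalue $x>u\bar\lambda$ satisfies
$$(x-u\bar\lambda)^3\le x^2(x-u\bar\lambda)\le n^{-2/5},$$
which proves the lemma. ∎

Let $\mathbb E'$, $\operatorname{Var}'$ and $\operatorname{Cov}'$ refer to the law of $\omega_U$ given $(\omega_{U^c},Y)$.

**Lemma S.6 (Spectral independence).** *There is $\epsilon_U(\omega_{U^c},Y)\ge0$ with negligible mean such that, for all $f$ with values in $[0,1]$,*
$$\sum_{j\in U}\operatorname{Var}'\big(\mathbb E'[f\mid\omega_j]\big)\le\frac{1+n^{-1/10}}{1-u(1-\gamma)}\operatorname{Var}'f+\epsilon_U .$$

*Proof.* Call the left side $S$. Since $S\le n$, the exceptional event of Lemma S.5 can be absorbed into $\epsilon_U$. Off that event,
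$$I-[h]\ge\psi^{-1},\qquad\psi=\{1-u(1-\gamma)-n^{-1/8}\}^{-1}=n^{o(1)}.$$
Put $\mathbf e=\sum_{j\in U}\mathbb E'(|e_j|+|e_j'|)$, which has negligible mean.

Let $f_j=\mathbb E'[f\mid\omega_j]$, $\chi_j=f_j-q_j(f_j)$ and $\phi=(I-[h])^{-1}\chi$. Then $\|\phi\|\le\psi\|\chi\|\le\psi\sqrt n$. The identity $\phi=\chi+[h]\phi$ shows that $q_j(\phi_j)=0$ and $|\phi_j|\le n$.

Write $F_\phi=\sum_{j\in U}\phi_j(\omega_j)$. Conditioning on all inputs except $\omega_j$, for each $j$ in turn, gives the exact identity
$$
\operatorname{Cov}'\Big(F_\phi-\sum_{j\in U}\varpi_j(\phi_j),\,F_\chi\Big)=\sum_{j\in U}\mathbb E'\operatorname{Cov}_{\varpi_j}(\phi_j,\chi_j). \tag{S.9}
$$
By (S.7), the right side is at most $(1+2n^{-2/5})\|\phi\|\|\chi\|+Cn\mathbf e$.

By (S.8) and the symmetry of $h$,
$$\sum_{j\in U}\varpi_j(\phi_j)=\text{const}+F_{[h]\phi}+\mathsf r,\qquad|\mathsf r|\le n^{-2/5}\|\phi\|+n\sum_{j\in U}|e_j| .$$
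The constant collects the terms with $c_j$ and those with $k\notin U$, which are fixed under $\mathbb E'$. Since $F_\phi-F_{[h]\phi}=F_\chi$, (S.9) gives
$$\operatorname{Var}'F_\chi\le(1+2n^{-2/5})\psi\|\chi\|^2+n^{-2/5}\psi\|\chi\|(\operatorname{Var}'F_\chi)^{1/2}+Cn^2\mathbf e .$$
Hence $\operatorname{Var}'F_\chi\le(1+n^{-1/3})\psi\|\chi\|^2+Cn^2\mathbf e$.

Applying (S.7) to $(f_j-\mathbb E'f)^2$ gives $S\ge(1-n^{-2/5})\|\chi\|^2-\mathbf e$. Also $S=\operatorname{Cov}'(f,F_\chi)$. By Cauchy–Schwarz,
$$S^2\le\operatorname{Var}'f\;\{(1+n^{-1/4})\psi S+Cn^2\mathbf e\}.$$
So $S\le(1+n^{-1/4})\psi\operatorname{Var}'f+Cn\sqrt{\mathbf e}$. The claim follows because $1-u(1-\gamma)\ge\gamma=n^{-o(1)}$. ∎

For fixed data, let $v_m(f)$ be the average of $\mathbb E_\pi\operatorname{Var}_\pi(f\mid\omega_{U^c})$ over all $U$ of size $m$.

**Lemma S.7 (Variance survives conditioning).** *There is an absolute constant $c_0\ge8$ with the following property. In every hidden mean-field model with $n\ge(JK_{c_0})^{c_0}$, there is $\beta_0(Y)\ge0$ with $\mathbb E\beta_0\le n^{-4}$ such that, for all $f$ with values in $[0,1]$,*
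$$v_{\lceil n/J\rceil}(f)\ge\frac{\gamma}{2J}\operatorname{Var}_\pi f-\beta_0 .$$
*Here $\gamma^{-1}\le CK_8^{12}$.*

*Proof.* Suppose no such constant exists. Then for every integer $c\ge8$ there is a counterexample with $n\ge(JK_c)^c$. Since $K_p\ge2$ is nondecreasing in $p$, these counterexamples form a sequence with $n\to\infty$, $J=n^{o(1)}$ and $K_p=n^{o(1)}$ for every $p$. Lemma S.6 applies along this sequence.

Remove a uniformly chosen index from a uniform set $U$ of size $m$. The law of total variance and Lemma S.6 give
$$v_{m-1}\ge(1-x_m)v_m-\bar\epsilon_m,\qquad x_m=\frac{1+n^{-1/10}}{m\{1-(1-\gamma)m/n\}} .$$
Here $\bar\epsilon_m(Y)$ is the average of $\mathbb E_\pi\epsilon_U$ over $|U|=m$. It has negligible mean and does not depend on $f$.

For $m>n/J$ we have $x_m\le2J/(\gamma n)$, so the sum of $x_m^2$ over this range is $o(1)$. Comparison with an integral gives
$$\sum_{m>\lceil n/J\rceil}x_m\le\int_{1/J}^1\frac{du}{u\{1-(1-\gamma)u\}}+o(1)\le\log\frac J\gamma+o(1).$$
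So the product of the factors $1-x_m$ over this range is at least $\gamma/(2J)$ for large $n$.

Since $v_n=\operatorname{Var}_\pi f$, the asserted inequality holds for large $n$ with $\beta_0=\sum_m\bar\epsilon_m$. This contradicts the choice of the sequence. ∎
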